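# Bet on Signs: Minimax-Optimal Anytime-Valid Auditing of Conditional Quantile Forecasters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional quantile forecaster can be monitored continuously by betting against its coverage errors. Antonov, Mukherjee, Pibernik and Choe (2026) proved that a persistent linear edge $\kappa$ is detected in expected time $O(\kappa^{-2})$, even on dependent data. We determine the optimal detection time. For a quantile level $\alpha\le1/2$, test level $\gamma\le1/2$, onset time $t_0$, dimension $d\ge2$ and edge $\kappa\le\alpha^2/36$, it equals
$$t_0+\frac{\alpha}{\kappa}\Big\{\log\frac1\gamma+d\log\Big(1+\frac1{d\kappa}\Big)\Big\}$$
up to universal constants. One tuning-free e-process, which bets on the signs of linear scores, attains this rate over a larger alternative. It also attains the exact leading constant as $\gamma\to0$ and the exact Type-II error exponent. The lower bound holds for every sequential test. It uses miscalibrated streams whose mixture stays exactly calibrated for a long time. We also obtain matching bounds for infinite-dimensional features, binary classes and noncritical Hölder classes.

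## 1 Introduction

A quantile forecast can have correct average coverage and still fail predictably in particular contexts (Christoffersen, 1998). Antonov et al. (2026) audit such failures by letting an online learner bet on features that are known before each outcome. Their audit remains valid under continuous monitoring and needs no independence assumption.

Decisions continue to rely on a faulty forecaster until the audit rejects, so the rejection time matters. The main theorem of Antonov et al. bounds this time when some linear bet has predictable edge $\kappa$ from round $t_0$ onward. The bound contains a term $1/(2\kappa^2)$ for every learner, and it comes without a lower bound.

This paper identifies the fastest possible audit in their model (Table 1). An optimal skeptic uses the features only to predict the *sign* of the coverage error, and chooses the size of the stake separately. Conversely, history-dependent features can force any auditor to learn this sign pattern before it gains evidence.

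| | Antonov et al. (2026), best learner | This paper |
|---|---|---|
| Order of $\mathbb E\tau$ | $\dfrac{t_0+\log(1/\gamma)}{\kappa}+\dfrac1{\kappa^2}$ | $t_0+\dfrac\alpha\kappa\Big\{\log\dfrac1\gamma+d\log\Big(1+\dfrac1{d\kappa}\Big)\Big\}$ |
| Exponent of $Q(\tau>T)$ | $2\kappa^2$ | $\mathrm{kl}(\alpha,\alpha+2\sqrt\kappa)\asymp\kappa/\alpha$ |
| Lower bound | none | matches both rows |

*Table 1: Guarantees for the rejection time $\tau$ in the parameter range of Theorem 3.1.*

### 1.1 Related work and contributions

For i.i.d. data, Waudby-Smith et al. (2025) and Agrawal et al. (2026) give sharp asymptotics for rejection times, and Orabona (2026) studies priors that achieve optimal expected times. Forré (2026) determines the best Type-II exponent of test supermartingales for simple hypotheses. Our alternative is composite and history-dependent, and its dimension cost is invisible to first-order asymptotics in $\gamma$.

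Lattimore (2023) shows that adaptive covariates make confidence intervals for linear regression more costly. That result concerns estimation. Here the task is only to detect a bias, and each hard stream must have an edge at every round. Appendix A discusses other work and credits the tools we use.

Our contributions are the following.

1. **Minimax rejection time.** We prove matching nonasymptotic bounds in $\alpha,\gamma,\kappa,d$ and $t_0$ (Theorem 3.1). The optimal skeptic knows neither $\kappa$ nor $t_0$.
2. **Exact constants.** The same skeptic has the optimal small-$\gamma$ constant and error exponent. On a larger alternative, it also attains the exact constant of the dimension term (Theorem 3.2).
3. **Arbitrary learners and nonlinear classes.** Under the unchanged hypotheses of Antonov et al., we replace $1/(2\kappa^2)$ by $2/\kappa$ (Theorem 3.3). We also find the minimax time for binary and Hölder classes (Theorem 4.1).

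## 2 Sign-aware anytime audits

**Audit protocol.** In round $t$, the auditor sees a feature vector $\phi_t$ and then the hit $B_t=\mathbf 1\{Y_t\le\widehat q_t\}$, where $\widehat q_t$ forecasts the $\alpha$-quantile of $Y_t$. Put
$$Z_t=B_t-\alpha,\qquad \mathcal H_{t-1}=\sigma(\phi_1,B_1,\dots,B_{t-1},\phi_t),\qquad m_t=\mathbb E[Z_t\mid\mathcal H_{t-1}].$$
We call $m_t$ the *bias*. The null $\mathcal P_0$ consists of all laws of the stream $(\phi_t,B_t)_{t\ge1}$ under which every bias vanishes. A *level-$\gamma$ audit* is a stopping time $\tau$ with $P(\tau<\infty)\le\gamma$ for all $P\in\mathcal P_0$. Our upper bounds hold verbatim for larger monitoring filtrations.

**Normalization.** Exchanging hits and misses, we may assume $\alpha\le1/2$. After rescaling, the features lie in the unit ball of $\mathbb R^d$, and the comparators lie in $K=\{\theta:\|\theta\|\le1/2\}$. We take $2\le d\le\infty$, with standard basis $e_0,e_1,\dots$. The case $d=\infty$ means $\ell_2$, and includes bounded kernel features. Write $\sigma^2=\alpha(1-\alpha)$, and let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence of $\mathrm{Bern}(p)$ from $\mathrm{Bern}(q)$.

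**Definition 2.1 (Alternatives and minimax time).** Let $0<\kappa\le(1-\alpha)^2/4$ and $\delta=2\sqrt\kappa$. A law belongs to $\mathcal Q^{\rm lin}_{\kappa,t_0}$ if some $\theta\in K$ satisfies
$$\langle\theta,\phi_t\rangle m_t-\langle\theta,\phi_t\rangle^2\ge\kappa\quad\text{a.s. for all }t\ge t_0. \tag{1}$$
It belongs to $\mathcal Q^{\rm sgn}_{\kappa,t_0}$ if some $\theta\in K$ satisfies
$$\langle\theta,\phi_t\rangle m_t\ge\kappa\quad\text{and}\quad|m_t|\ge\delta\quad\text{a.s. for all }t\ge t_0. \tag{2}$$
The minimax time of a class $\mathcal Q$ is $\mathsf T_\gamma(\mathcal Q)=\inf_\tau\sup_{Q\in\mathcal Q}\mathbb E_Q\tau$, where $\tau$ ranges over level-$\gamma$ audits.

Condition (1) defines the alternative of Antonov et al. It implies (2), because $\lambda m-\lambda^2\le m^2/4$. Thus $\mathcal Q^{\rm lin}_{\kappa,t_0}\subseteq\mathcal Q^{\rm sgn}_{\kappa,t_0}$.

**Betting on signs.** For $0<x<1-\alpha$, define
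$$h_x=\operatorname{logit}(\alpha+x)-\operatorname{logit}\alpha,\qquad I(x)=\mathrm{kl}(\alpha+x,\alpha),\qquad J(x)=\mathrm{kl}(\alpha,\alpha+x).$$
Let $\psi(h)=\log(1-\alpha+\alpha e^h)-\alpha h$. Let $\nu$ be the law of a vector $v$ with $d$ independent standard normal coordinates. When $d=\infty$, the score $\langle v,\phi\rangle$ is an almost surely convergent series, set to zero where it diverges.

**Definition 2.2 (Sign skeptic).** With $s_i(v)=\operatorname{sgn}\langle v,\phi_i\rangle$, the account with target bias $x$ that opens in round $l$ has wealth
$$W_t^{x,l}=\int\prod_{i=l}^t\exp\{h_xs_i(v)Z_i-\psi(h_xs_i(v))\}\,\nu(dv).$$
Put $w_k=1/\{k(k+1)\}$ and $x_{k,j}=(1-\alpha)e^{-j/k}$. The sign skeptic has wealth and rejection time
$$M_t=\sum_{k,j,l\ge1}w_kw_jw_l\,W_t^{x_{k,j},l},\qquad \tau^{\rm sgn}_\gamma=\inf\{t\ge1:M_t\ge1/\gamma\}.$$

Under the null, each factor has conditional mean one. By Tonelli's theorem, $M$ is a nonnegative martingale with $M_0=1$. Ville's (1939) inequality therefore makes $\tau^{\rm sgn}_\gamma$ a level-$\gamma$ audit.

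## 3 Minimax power and stopping times

**The optimal rate.** Define
$$\Gamma=d\log\Big(1+\frac1{d\kappa}\Big),\qquad \mathsf R=t_0+\frac\alpha\kappa\Big(\log\frac1\gamma+\Gamma\Big),$$
with $\Gamma=1/\kappa$ when $d=\infty$. Since $\Gamma$ increases with $d$, we have $\log(1+1/\kappa)\le\Gamma\le1/\kappa$. Proofs of the theorems are in Appendix B.

**Theorem 3.1 (Minimax power against the linear alternative).** There are universal constants $c,C>0$ such that the following holds whenever $\gamma\le1/2$, $\kappa\le\alpha^2/36$, $2\le d\le\infty$ and $t_0\ge1$. Every $Q\in\mathcal Q^{\rm sgn}_{\kappa,t_0}$ satisfies
$$Q(\tau^{\rm sgn}_\gamma>T)\le e^{-c\kappa T/\alpha}\quad\text{for all integers }T\ge C\mathsf R, \tag{Power}$$
$$\mathbb E_Q\tau^{\rm sgn}_\gamma\le C\mathsf R. \tag{Stopping time}$$
Conversely,
$$\mathsf T_\gamma(\mathcal Q^{\rm lin}_{\kappa,t_0})\ge c\mathsf R. \tag{Lower bound}$$

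For fixed $\alpha,\gamma,t_0$ and finite $d$, the optimal order is thus $\kappa^{-1}\log(1/\kappa)$. The order $\kappa^{-2}$ is needed only when $d$ is at least of order $1/\kappa$.

**Theorem 3.2 (Exact constants).** In (i) and (ii), fix $\alpha,d,t_0$ and $\kappa<(1-\alpha)^2/4$, and let $\mathcal Q$ be either class in Definition 2.1.

(i) As $\gamma\to0$,
$$\mathsf T_\gamma(\mathcal Q)\sim\sup_{Q\in\mathcal Q}\mathbb E_Q\tau^{\rm sgn}_\gamma\sim\frac{\log(1/\gamma)}{\mathrm{kl}(\alpha+2\sqrt\kappa,\alpha)}.$$

(ii) For every $\gamma\in(0,1)$,
$$\lim_{T\to\infty}-\frac1T\log\sup_{Q\in\mathcal Q}Q(\tau^{\rm sgn}_\gamma>T)=\mathrm{kl}(\alpha,\alpha+2\sqrt\kappa).$$
No level-$\gamma$ audit has a larger upper limit.

(iii) Along any parameter sequence with $2\le d<\infty$, $\gamma\to0$, $\kappa/\alpha^2\to0$ and $d\kappa\to0$,
$$\mathsf T_\gamma(\mathcal Q^{\rm sgn}_{\kappa,1})\sim\sup_{Q\in\mathcal Q^{\rm sgn}_{\kappa,1}}\mathbb E_Q\tau^{\rm sgn}_\gamma\sim\frac{\alpha(1-\alpha)}{2\kappa}\Big\{\log\frac1\gamma+\frac{d-1}2\log\frac1{d\kappa}\Big\}.$$

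Part (iii) places no condition on the relative size of the two terms in braces.

**Regret-to-power for an arbitrary learner.** Antonov et al. study predictable $\theta_t\in K$, with wealth $M_T^{\rm ctx}=\prod_{t\le T}(1+\langle\theta_t,\phi_t\rangle Z_t)$ and rejection time $\tau_\gamma^{\rm ctx}$. They assume that, on every path, $\log M_T^{\rm ctx}$ is at least the log-wealth of each fixed $\theta\in K$ minus a deterministic regret $r_T$. Set
$$n_\gamma=\inf\{n\ge t_0:\ \log(1/\gamma)+2(t_0-1)+r_T\le\kappa T/2\ \text{ for all }T\ge n\}.$$
For $Q\in\mathcal Q^{\rm lin}_{\kappa,t_0}$, their Theorem 3.2 gives $Q(\tau_\gamma^{\rm ctx}>T)\le e^{-2\kappa^2T}$ when $T\ge n_\gamma$, and $\mathbb E_Q\tau^{\rm ctx}_\gamma\le n_\gamma+1/(2\kappa^2)$.

**Theorem 3.3 (Sharper regret-to-power).** Under the same hypotheses, with $n_\gamma<\infty$,
$$Q(\tau_\gamma^{\rm ctx}>T)\le e^{-\kappa T/2}\quad(T\ge n_\gamma),\qquad \mathbb E_Q\tau_\gamma^{\rm ctx}\le n_\gamma+2/\kappa.$$

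Both bounds are strictly smaller for every admissible edge, since $\kappa<1/4$.

**Remark 3.4 (Why the bets must change).** No learner confined to $K$ attains Theorem 3.1 uniformly in $\alpha$. Take $\phi_t\equiv\delta e_0$ and independent hits with bias $\delta$, so that (1) holds with $\theta=e_0/2$. Every available stake has $|\lambda|\le\sqrt\kappa$, and hence expected log-return at most $\lambda\delta\le2\kappa$. Optional stopping gives $\mathbb E\tau^{\rm ctx}_\gamma\ge\log(1/\gamma)/(2\kappa)$. For small $\kappa$, this exceeds the optimum in Theorem 3.2(i) by a factor close to $1/\sigma^2$, which is about $100$ at $\alpha=0.01$.

**Remark 3.5 (Range of the edge).** Theorem 3.1 needs some restriction of the form $\kappa=O(\alpha^2)$. If $\kappa>\alpha^2/4$, then $m_t\ge-\alpha$ and $|m_t|\ge\delta$ force a positive bias, and there is no sign to learn.

## 4 Nonlinear betting classes

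Antonov et al. ask for guarantees beyond linear bets. The case $d=\infty$ above covers kernels. More generally, let the features take values in a set $\mathcal X$, and let $\mathcal F$ be a class of functions $\mathcal X\to[-1/2,1/2]$. Define $\mathcal Q_\kappa(\mathcal F)$ by requiring, for some $f\in\mathcal F$,
$$f(\phi_t)m_t-f(\phi_t)^2\ge\kappa\quad\text{a.s. for all }t\ge1. \tag{3}$$

A *tree of depth $L$* is a collection of features $x_k=x_k(\varepsilon_1,\dots,\varepsilon_{k-1})$, indexed by $k\le L$ and signs $\varepsilon\in\{\pm1\}^L$. A class $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ *shatters* the tree if each $\varepsilon$ admits $g\in\mathcal C$ with $g(x_k)=\varepsilon_k$ for all $k$. The Littlestone dimension of $\mathcal C$ is the supremum of the depths of shattered trees.

**Theorem 4.1 (Minimax time for nonlinear classes).** Let $\gamma\le1/2$. The implied constants may depend on $\alpha$, and in (ii) also on $p$ and $s$.

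(i) Let $\mathcal X$ be countable, let $\mathcal C$ have Littlestone dimension $L\in[1,\infty]$, and let $\kappa\le\alpha^2/16$. For $\mathcal F=\sqrt\kappa\,\mathcal C$, condition (3) says that $g(\phi_t)m_t\ge\delta$ for some $g\in\mathcal C$, and
$$\mathsf T_\gamma(\mathcal Q_\kappa(\mathcal F))\asymp\frac{\log(1/\gamma)+L}{\kappa}.$$

(ii) Let $\mathcal F$ be the ball of radius $1/2$ in the Hölder space $C^s([0,1]^p)$, with $q=p/s\ne2$. For all sufficiently small $\kappa$,
$$\mathsf T_\gamma(\mathcal Q_\kappa(\mathcal F))\asymp\frac{\log(1/\gamma)}\kappa+\kappa^{-\max\{1+q/2,\;q\}}.$$

By (i), a binary class can be audited in uniformly bounded expected time exactly when its Littlestone dimension is finite. Thresholds on a single rational feature already fail this condition.

## 5 Conclusion

We determined the minimax rejection time of feature-aware quantile audits on dependent streams. A mixture of sign bets attains it without tuning, and also attains the optimal constants in three asymptotic regimes.

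Some questions remain. We have the exact constant of the dimension term for $\mathcal Q^{\rm sgn}$, but only its order for $\mathcal Q^{\rm lin}$. The critical Hölder case $q=2$ is not settled. Our results are statistical: we report no experiments, and we give no polynomial-time implementation of the sign skeptic in growing dimension.

## A Related work

**Audits and adaptive covariates.** Regret bounds were turned into power guarantees by Casgrain et al. (2024) and Shekhar and Ramdas (2024). Ullah (2026) develops a quantile audit that adapts over resolutions. Khamaru et al. (2021) and Chen et al. (2026) prove lower bounds for estimation and for self-normalized martingales under adaptive designs. With an independent Gaussian design, detecting a dense linear signal has a dimension cost of order $\sqrt d$ (Ingster et al., 2010). In Theorem 3.1, that cost is at least linear in $d$ for $d\le1/\kappa$.

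**Tools for the upper bounds.** Mixing over alternatives is the method of Robbins (1970), and mixing over onset times goes back to Shiryaev (1963). We take the Gaussian smoothing of a halfspace from the PAC-Bayesian margin analysis of Langford and Shawe-Taylor (2002). Forré (2026) controls Type-II error through negative moments of wealth, and shows that small tilts approach the Chernoff–Stein exponent. Our tail bounds use both mechanisms.

**Tools for the lower bounds.** The term $\log(1/\gamma)/I(\delta)$ comes from Wald's (1945) change of measure. Shattered trees are due to Littlestone (1988), and stacking coordinatewise binary searches is standard (e.g., Haghtalab et al., 2021). Splitting a posterior near its median is the feedback scheme of Horstein (1963) and Burnashev and Zigangirov (1974). We balance the two biases of each split so that the mixture lies exactly in the null, while every component keeps its edge.

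## B Theoretical details

### B.1 Supporting lemmas

**Lemma B.1 (Bernoulli tilts).** Let $0<x<1-\alpha$.

(a) We have $\psi(-h_x)\le\psi(h_x)=J(x)$ and $xh_x-J(x)=I(x)>0$.

(b) Let $Z\in\{-\alpha,1-\alpha\}$ have mean $m$, with $|m|>x$. If $a\in[-1,1]$ and $am\ge x$, then $\mathbb Ee^{-h_xaZ}\le e^{-J(x)}$.

(c) For $x\le\alpha/3$, we have $h_x\asymp x/\alpha$ and $I(x)\asymp J(x)\asymp x^2/\alpha$, with universal constants. Also $\mathrm{kl}(\alpha\pm x,\alpha)\sim x^2/(2\sigma^2)$ as $x/\alpha\to0$.

*Proof.* Put $\ell=\operatorname{logit}\alpha\le0$ and $V(y)=e^y/(1+e^y)^2$. The function $V$ is even and decreases in $|y|$.

(a) The likelihood ratio of $\mathrm{Bern}(\alpha+x)$ to $\mathrm{Bern}(\alpha)$ is $e^{h_xZ-\psi(h_x)}$. This gives both identities. For $h\ge0$, we have $\psi''(-h)=V(\ell-h)\le V(\ell+h)=\psi''(h)$. Integrate twice, using $\psi(0)=\psi'(0)=0$.

(b) Let $Z^\pm\in\{-\alpha,1-\alpha\}$ have means $\pm x$. Put $f(h)=\log\mathbb Ee^{-hZ^+}$ and $g(h)=\log\mathbb Ee^{hZ^-}$. The likelihood ratio in (a) gives $f(h_x)=-J(x)$.

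The variable $|a|Z$ lies in $[-\alpha,1-\alpha]$. Its mean is at least $x$ if $a>0$, and at most $-x$ if $a<0$. Bounding the exponential by its chord on this interval shows that $\log\mathbb Ee^{-h_xaZ}$ is at most $f(h_x)$ in the first case and $g(h_x)$ in the second.

It remains to show $g\le f$ on $[0,h_x]$. Both functions have value $0$ and derivative $-x$ at the origin. Moreover $f''(h)=V(y_+)$ and $g''(h)=V(y_-)$, where $y_\pm=\operatorname{logit}(\alpha\pm x)\mp h$. Here $x<\alpha$, because $-\alpha\le m<-x$. We have $y_+\ge\ell$ and
$$y_++y_-=\log\frac{\alpha^2-x^2}{(1-\alpha)^2-x^2}\le2\ell\le0.$$
Hence $y_-\le-|y_+|$, so $g''\le f''$.

(c) The quantities $h_x$, $I(x)$ and $J(x)$ are the integrals from $0$ to $x$ of $1$, $x-u$ and $u$, respectively, against $du/\{(\alpha+u)(1-\alpha-u)\}$. The formula for $I$ also holds for negative $x$. The denominator equals $\sigma^2(1+u/\alpha)(1-u/(1-\alpha))$, which gives the claims. ∎

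**Lemma B.2 (Cost of a direction).** Let $u$ be a unit vector, let $b>0$, and let $\nu_b$ be $\nu$ shifted by $bu$. If $F$ is bounded, measurable and invariant under positive scaling, then
$$\log\int e^F\,d\nu\ge\int F\,d\nu_b-D(b^2),\qquad D(y)=\frac{d-1}2\log\Big(1+\frac yd\Big)+2.$$
For $d=\infty$, take $D(y)=y/2+2$.

*Proof.* We use the Donsker–Varadhan inequality $\log\int e^Fd\mu\ge\int Fd\mu'-\mathrm{KL}(\mu'\|\mu)$. For $d=\infty$, it suffices that $\mathrm{KL}(\nu_b\|\nu)=b^2/2$.

For finite $d$, apply the inequality to the laws of the direction $v/\|v\|$. With $s^2=1+b^2/d$, a direct computation gives
$$\mathrm{KL}\big(\nu_b\,\|\,N(0,s^2I_d)\big)=d\log s.$$
Under $N(0,s^2I_d)$, the radius and direction are independent, and the direction is distributed as under $\nu$. So $d\log s$ is at least the divergence of the directions plus that of the radii.

By the Gaussian Poincaré inequality, the radius under $\nu_b$ has variance at most one. Its differential entropy is therefore at most $\frac12\log(2\pi e)$. The $\chi_d$ density $f$ satisfies $(\log f)''\ge-2$ to the right of its mode $\sqrt{d-1}$. Thus $1\ge(\max f)\int_0^\infty e^{-y^2}dy$, that is, $\max f\le2/\sqrt\pi$. The divergence of the radii is consequently at least
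$$-\tfrac12\log(2\pi e)+\log(s\sqrt\pi/2)=\log s-\tfrac12\log(8e)\ge\log s-2.$$
The divergence of the directions is at most $(d-1)\log s+2=D(b^2)$. ∎

**Lemma B.3 (Quadratic gains).** If $|\lambda|\le4/7$ and $|z|\le1$, then $\log(1+\lambda z)\ge\lambda z-\frac78\lambda^2$.

Further, let $\lambda_t$ be bounded and predictable, and let $U_T=\sum_{t\le T}(\lambda_tZ_t-\frac78\lambda_t^2)$. Suppose that a wealth $W$ and constants $r,E$ satisfy, almost surely,
$$\log W\ge U_T-r,\qquad\sum_{t\le T}(\lambda_tm_t-\lambda_t^2)\ge E.$$
Then $Q(W<1/\gamma)\le\gamma^{-1}e^{r-E}$.

*Proof.* The function $\log(1+y)-y+\frac78y^2$ increases on $(-1,-3/7]$, decreases on $[-3/7,0]$, and increases afterwards. It vanishes at $0$ and equals $6/7-\log(7/3)>0$ at $-4/7$. This proves the first claim.

Since $Z_t$ ranges over an interval of length one, Hoeffding's lemma gives
$$\mathbb E_Q\big[e^{-\lambda_tZ_t+7\lambda_t^2/8}\mid\mathcal H_{t-1}\big]\le e^{-(\lambda_tm_t-\lambda_t^2)}.$$
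So $\exp\{\sum_{t\le T}(\lambda_tm_t-\lambda_t^2)-U_T\}$ is a supermartingale, and $\mathbb E_Q[1/W]\le e^{r-E}$. Apply Markov's inequality. ∎

**Lemma B.4 (Calibrated mixtures).** Let a finite-valued variable $\xi$ and a stream have joint law $\mathbb Q$. Assume that the law of the stream given each value of $\xi$ belongs to $\mathcal Q$. Let $N$ be a finite stopping time of a filtration $\mathcal G_t\supseteq\mathcal H_t$, with $\mathbb E_{\mathbb Q}[Z_t\mid\mathcal G_{t-1}]=0$ on $\{t\le N\}$. Then, for every $z\ge0$,
$$\mathsf T_\gamma(\mathcal Q)\ge z\{1-\gamma-\mathbb Q(N<z)\}.$$
Suppose also that $\delta<1-\alpha$, that the feature is constant after round $N$, and that the later hits are i.i.d. $\mathrm{Bern}(\alpha+\delta)$ independently of $\mathcal G_N$. Then $\log(1/\gamma)/I(\delta)$ can be added to the right side.

*Proof.* Let $\mathbb P$ agree with $\mathbb Q$ on $\mathcal G_N$, and then continue with the constant feature $\phi_{N+1}$ and independent $\mathrm{Bern}(\alpha)$ hits. Under $\mathbb P$, all biases vanish relative to the filtration $\mathcal G_{t\wedge N}\vee\mathcal H_t$. By the tower property, the law of the stream is in $\mathcal P_0$.

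Every level-$\gamma$ audit thus has $\mathbb Q(\tau\le N)=\mathbb P(\tau\le N)\le\gamma$. Therefore
$$\mathbb E_{\mathbb Q}[\tau\wedge N]\ge z\,\mathbb Q(\tau>N\ge z)\ge z\{1-\gamma-\mathbb Q(N<z)\}.$$
The first claim follows because $\sup_{Q\in\mathcal Q}\mathbb E_Q\tau\ge\mathbb E_{\mathbb Q}\tau$.

For the second claim, we may assume $\mathbb E_{\mathbb Q}\tau<\infty$. In the filtration above, the likelihood ratio of $\mathbb Q$ to $\mathbb P$ is $\Lambda_t=\prod_{N<i\le t}(1+\delta Z_i/\sigma^2)$. Its log-increments are bounded, and have conditional mean $I(\delta)$ after round $N$. Jensen's inequality and optional stopping give
$$\gamma\ge\mathbb P(\tau<\infty)=\mathbb E_{\mathbb Q}\Lambda_\tau^{-1}\ge\exp\{-I(\delta)\,\mathbb E_{\mathbb Q}(\tau-N)_+\}.$$
Finally, $\tau=\tau\wedge N+(\tau-N)_+$. ∎

### B.2 Missing results

We first bound the rejection time of the sign skeptic explicitly. For every $k\ge1$ and $0<y<1-\alpha$, its grid contains a point
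$$x_{k,j}\in(ye^{-1/k},y]\quad\text{with}\quad j\le k\log(1/y)+1. \tag{4}$$

**Proposition B.5 (Finite-time bounds for the sign skeptic).** Let $Q\in\mathcal Q^{\rm sgn}_{\kappa,t_0}$, and let $n,k,j\ge1$ be integers. Put $\delta_n=\delta e^{-1/n}$, $x=x_{k,j}$ and
$$H=\log\frac1\gamma+D\Big(\frac{2\log(n+1)}\kappa\Big)+2\log\{(k+1)(j+1)(t_0+1)\}.$$
If $x\le\delta_n$, then
$$\mathbb E_Q\tau^{\rm sgn}_\gamma\le t_0-1+\frac{H+\log(1+x/\alpha)}{I(x)}. \tag{5}$$
For every integer $T\ge t_0$,
$$Q(\tau^{\rm sgn}_\gamma>T)\le\exp\Big\{\frac{h_{\delta_n}}{h_x}H-(T-t_0+1)\big(J(\delta_n)-xh_{\delta_n}\big)\Big\}. \tag{6}$$

*Proof.* Take $\theta$ as in (2). Put $u=\theta/\|\theta\|$, $A=\sqrt{2\log(n+1)}$ and $b=A/\sqrt\kappa$. Let $\Psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. For $t\ge t_0$, define the predictable averaged sign
$$a_t=\int s_t\,d\nu_b=\Psi\big(b\langle u,\phi_t\rangle/\|\phi_t\|\big).$$
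By (2), the argument of $\Psi$ has the sign of $m_t$. Its absolute value is at least $2b\kappa/|m_t|=A\delta/|m_t|$. The function $\Psi$ is odd and is concave on $[0,\infty)$, and $\delta/|m_t|\le1$. Hence
$$a_tm_t\ge|m_t|\,\Psi(A\delta/|m_t|)\ge\delta\,\Psi(A)\ge\delta(1-e^{-A^2/2})=\frac{n\delta}{n+1}\ge\delta_n. \tag{7}$$

Let $S_T=\sum_{t=t_0}^Ta_tZ_t$. Keep only the term $(k,j,t_0)$ of $M_T$, and apply Lemmas B.1(a) and B.2. This gives
$$\log(\gamma M_T)\ge h_xS_T-(T-t_0+1)J(x)-H. \tag{8}$$

Suppose $x\le\delta_n$. By (7), the increments $h_xa_tZ_t-J(x)$ have conditional mean at least $I(x)$. They are at most $h_x(1-\alpha)-J(x)=\log(1+x/\alpha)$. Let $N$ count the increments needed for their sum to reach $H$. Optional stopping gives
$$I(x)\,\mathbb E_Q[N\wedge l]\le H+\log(1+x/\alpha)\quad\text{for every }l\ge1.$$
By (8), $\tau^{\rm sgn}_\gamma\le t_0-1+N$. Letting $l\to\infty$ proves (5).

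On $\{\tau^{\rm sgn}_\gamma>T\}$, inequality (8) and $J(x)\le xh_x$ give $S_T<H/h_x+(T-t_0+1)x$. By (7), Lemma B.1(b) applies conditionally in each round, so
$$\mathbb E_Qe^{-h_{\delta_n}S_T}\le e^{-(T-t_0+1)J(\delta_n)}.$$
Markov's inequality proves (6). ∎

**Balanced splits.** Our lower bounds repeat one operation. Suppose a hidden variable $\zeta$ has current posterior $\Pi$. Choose $\omega>0$ and a set $A$ with $p=\Pi(A)\in(0,1)$. Draw the next hit with bias
$$\mu(\zeta)=\frac\omega p\ \text{ if }\zeta\in A,\qquad \mu(\zeta)=-\frac\omega{1-p}\ \text{ otherwise}. \tag{9}$$
This is possible whenever $|\mu|\le\alpha$. The posterior mean of $\mu$ is zero, so the hit is calibrated under the mixture. By Bayes' rule, the updates are
$$\Pi(z)\mapsto\Pi(z)\{1+\mu(z)Z/\sigma^2\},\qquad p\mapsto p+\omega Z/\sigma^2. \tag{10}$$

**Proposition B.6 (Lower bound from a tree).** Let $\mathcal Q$ be defined by (3), required only for $t\ge t_0$. Let $0<\beta\le\alpha/2$ and $\gamma\le1/2$. Suppose that a tree of depth $L\ge1$ and functions $f_\varepsilon\in\mathcal F$ satisfy
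$$\beta\,\varepsilon_kf_\varepsilon(x_k)-f_\varepsilon(x_k)^2\ge\kappa\quad\text{for all }\varepsilon\in\{\pm1\}^L\text{ and }k\le L. \tag{11}$$
Then
$$\mathsf T_\gamma(\mathcal Q)\ge\frac14\Big(t_0-1+\frac{L\sigma^2}{256\beta^2}\Big).$$

*Proof.* Draw $\xi=\varepsilon$ uniformly. Before round $t_0$, show $x_1$ and draw calibrated hits. Then run $L$ consecutive blocks.

In block $k$, show $x_k$ repeatedly and apply (9) with $\zeta=\varepsilon_k$, $A=\{+1\}$ and $\omega=2\beta/3$. The posterior probability $p$ starts at $1/2$. End the block when $p$ leaves $(1/3,2/3)$. Let $N$ be the last round of block $L$. Afterwards, show $x_L$ with bias $\varepsilon_L\beta$.

Given $\varepsilon$, the features and the prescribed biases are functions of the past hits. Within block $k$, they satisfy $\beta\le\varepsilon_km_t\le2\beta\le\alpha$. Condition (11) forces $\varepsilon_kf_\varepsilon(x_k)>0$, so $f_\varepsilon$ has edge at least $\kappa$ in every round from $t_0$ onward. Each conditional law therefore lies in $\mathcal Q$.

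Let $\mathcal G_t$ be generated by the first $t$ hits and the signs of the blocks completed by round $t$. It contains $\mathcal H_t$. The sign of a new block is uniform given this information, so (9) makes the mixture calibrated through round $N$.

By (10), within each block $p$ is a centered random walk with step variance $\omega^2/\sigma^2$. In particular, $N$ is finite. Put $n_0=\sigma^2/(128\beta^2)$. By Kolmogorov's inequality, a block lasts at most $n_0$ rounds with probability at most $36n_0\omega^2/\sigma^2=1/8$. By Markov's inequality, at least half the blocks are this short with probability at most $1/4$. Apply Lemma B.4 with $z=t_0-1+Ln_0/2$. ∎

### B.3 Missing proofs

**Proof of Theorem 3.1.** *Upper bounds.* We apply Proposition B.5 with $n=k=1$. Since $\delta\le\alpha/3$, Lemma B.1(c) provides a universal $c_0\in(0,1/e]$ with $c_0\delta h_{\delta_1}\le J(\delta_1)/2$. By (4), choose $x\in(c_0\delta/e,c_0\delta]$ with $j=O(\log(1/\kappa))$. Then
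$$I(x)\asymp J(\delta_1)\asymp\kappa/\alpha,\qquad h_{\delta_1}/h_x=O(1).$$
We also have $D(2\log2/\kappa)\le\Gamma+2$ and
$$\log(t_0+1)\le\log(1+\kappa t_0)+\log(1+1/\kappa)\le\kappa t_0+\Gamma.$$
Hence $H=O(\kappa\mathsf R/\alpha)$. The two upper bounds now follow from (5) and (6).

*Lower bound.* Let $Q^\circ$ have $\phi_t\equiv e_0$ and i.i.d. hits with bias $\delta$. It satisfies (1) with $\theta=\sqrt\kappa\,e_0$. Lemma B.4 with $N=0$ gives, whenever $\delta<1-\alpha$,
$$\mathsf T_\gamma(\mathcal Q^{\rm lin}_{\kappa,t_0})\ge\log(1/\gamma)/I(\delta). \tag{12}$$

To obtain the other terms, we build a tree. Put $\rho=\sqrt\kappa$ and
$$k=\min\Big\{d-1,\Big\lfloor\frac1{144\kappa}\Big\rfloor\Big\},\qquad n=\Big\lfloor\log_9\frac1{16k\kappa}\Big\rfloor,\qquad L=kn.$$
Both $k$ and $n$ are at least one, since $\kappa\le1/144$. Index the signs lexicographically by $(i,j)$, with $1\le i\le k$ and $1\le j\le n$. Define
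$$\theta_0=\frac14,\qquad\theta_i=2\rho\sum_{j=1}^n3^{n-j}\varepsilon_{ij},\qquad x_{ij}=\frac{3^{j-n}}2\,(e_i-4y_{ij}e_0),$$
where $y_{ij}$ is the sum of the first $j-1$ terms of $\theta_i$. The other coordinates of $\theta$ are zero. The feature $x_{ij}$ depends only on earlier signs.

Both $|\theta_i|$ and $|y_{ij}|$ are at most $3^n\rho\le1/(4\sqrt k)$. Thus $\|\theta\|^2\le1/8$ and $\|x_{ij}\|\le1$. Moreover,
$$y:=\varepsilon_{ij}\langle\theta,x_{ij}\rangle=\rho\Big(1+\varepsilon_{ij}\sum_{l>j}3^{j-l}\varepsilon_{il}\Big)\in[\rho/2,3\rho/2].$$
Take $\beta=5\rho/2\le\alpha/2$. Then $\beta y-y^2-\kappa=(y-\rho/2)(2\rho-y)\ge0$, which is (11).

If $k=d-1$, then $d\le2k$ and $\log(1+1/(d\kappa))\le\log(145\cdot9^n)\le8n$, so $\Gamma\le16L$. Otherwise $k\ge1/(288\kappa)$, so $\Gamma\le1/\kappa\le288L$. Proposition B.6 gives a lower bound of order $t_0-1+\alpha\Gamma/\kappa$. Combine it with (12), using $I(\delta)\asymp\kappa/\alpha$ and $\alpha\Gamma/\kappa\ge1$. ∎

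**Proof of Theorem 3.2.** (i) The lower bound is (12). For the upper bound, fix $n=k$ and use (4) to choose $x\in(\delta e^{-2/n},\delta_n]$. By (5),
$$\limsup_{\gamma\to0}\frac{\sup_Q\mathbb E_Q\tau^{\rm sgn}_\gamma}{\log(1/\gamma)}\le\frac1{I(\delta e^{-2/n})}.$$
Let $n\to\infty$.

(ii) By (6), the lower limit is at least $J(\delta_n)-xh_{\delta_n}$. Let $x\to0$ along the grid, and then let $n\to\infty$.

For the converse, let $P$ be the null law with $\phi_t\equiv e_0$, and fix $\epsilon>0$. By the law of large numbers, the likelihood ratio of $Q^\circ$ to $P$ at time $T$ exceeds $e^{-T(J(\delta)+\epsilon)}$ with $P$-probability tending to one. Every level-$\gamma$ audit therefore satisfies
$$Q^\circ(\tau>T)\ge(1-\gamma-o(1))\,e^{-T(J(\delta)+\epsilon)}.$$

(iii) *Upper bound.* Choose $n,k,x$ as in (i). The first term of $D(2\log(n+1)/\kappa)$ is at least $\Gamma/4\ge\frac14\log(1/\kappa)$. It therefore dominates $\log(j+1)=O(\log\log(1/\kappa))$. For fixed $n$, we obtain
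$$H\sim\log\frac1\gamma+\frac{d-1}2\log\frac1{d\kappa},\qquad I(x)\ge(1+o(1))\,e^{-4/n}\,\frac{2\kappa}{\sigma^2}.$$
Use (5), and let $n\to\infty$.

*Lower bound.* Fix $\epsilon\in(0,1/4)$. Put $\rho=\sqrt\kappa$ and $G=\lfloor1/(8\sqrt{d\kappa})\rfloor$, so that $G\to\infty$. Let $\theta_0=1/4$, and draw $\theta_1,\dots,\theta_{d-1}$ independently and uniformly from $\{2\rho,4\rho,\dots,2G\rho\}$. Then $\theta\in K$. Define
$$\bar\delta=\delta\,\frac{1+\epsilon}{1-\epsilon},\qquad\bar I=\max_\pm\mathrm{kl}(\alpha\pm\bar\delta,\alpha),\qquad n_0=\Big\lfloor\frac{(1-\epsilon)\log(\epsilon G)}{\bar I}\Big\rfloor.$$
Eventually $\bar\delta\le\alpha/2$, and $\bar I\sim\bar\delta^2/(2\sigma^2)\to0$.

Run one block for each $\theta_i$. End it after $n_0$ rounds, or earlier if some posterior atom of $\theta_i$ reaches mass $\epsilon$. While the block runs, all atoms are smaller than $\epsilon$. So some odd multiple $y\in(0,2G\rho)$ of $\rho$ satisfies
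$$|\Pi(\theta_i>y)-1/2|\le\epsilon/2.$$
Take the smallest such $y$, and show the feature $(e_i-4ye_0)/2$, whose norm is at most one. Apply (9) with $A=\{\theta_i>y\}$ and $\omega=\delta(1+\epsilon)/2$.

Given $\theta$, we have $\delta\le|m_t|\le\bar\delta$. The score $(\theta_i-y)/2$ has the sign of $m_t$ and absolute value at least $\rho/2$. Thus (2) holds. After the last block, which ends in round $N$, show $4\rho e_0$ with i.i.d. hits of bias $\delta$. This also satisfies (2). Let $\mathcal G_t$ record the hits and the coordinates of completed blocks. Both parts of Lemma B.4 then apply.

It remains to show that a block rarely ends early. By (10), the posterior mass of the true value of $\theta_i$ is $e^{X}/G$. Here $X$ is the running sum of $\log(1+m_tZ_t/\sigma^2)$ within the block. Given $\theta$, each increment has conditional mean at most $\bar I$. Its conditional second moment is at most $8\bar\delta^2/\sigma^2$, because $|m_tZ_t/\sigma^2|\le1/2$ and $Z_t^2$ has conditional mean at most $2\sigma^2$.

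The total drift in a block is at most $(1-\epsilon)\log(\epsilon G)$. Kolmogorov's martingale inequality thus shows that the true value reaches mass $\epsilon$ with probability at most
$$\eta:=\frac{8n_0\bar\delta^2/\sigma^2}{\epsilon^2\log^2(\epsilon G)}\to0.$$
When a block ends early, its heaviest atom is the true value with conditional probability at least $\epsilon$. A block therefore ends early with probability at most $\eta/\epsilon$. By Markov's inequality,
$$\mathbb Q\{N<(1-\epsilon)(d-1)n_0\}\le\eta/\epsilon^2\to0.$$
Lemma B.4 gives
$$\mathsf T_\gamma(\mathcal Q^{\rm sgn}_{\kappa,1})\ge(1-o(1))(1-\epsilon)(d-1)n_0+\frac{\log(1/\gamma)}{I(\delta)}.$$
Finally, $\log(\epsilon G)\sim\frac12\log(1/(d\kappa))$ and $I(\delta)\sim2\kappa/\sigma^2$. Let $\epsilon\to0$. ∎

**Proof of Theorem 3.3.** Take $\theta$ as in (1), and put $\lambda_t=\langle\theta,\phi_t\rangle$. Before round $t_0$, the edge is at least $-3/4$. Since $\kappa<1/4$, the total edge by time $T\ge t_0$ is at least $\kappa T-(t_0-1)$.

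The regret bound and the first part of Lemma B.3 give $\log M_T^{\rm ctx}\ge U_T-r_T$. For $T\ge n_\gamma$, the second part gives
$$Q(\tau^{\rm ctx}_\gamma>T)\le\gamma^{-1}e^{r_T+t_0-1-\kappa T}\le e^{-\kappa T/2}.$$
Summing over $T$ yields $\mathbb E_Q\tau^{\rm ctx}_\gamma\le n_\gamma+1/(e^{\kappa/2}-1)\le n_\gamma+2/\kappa$. ∎

**Proof of Theorem 4.1.** *Lower bounds.* In both cases, some $f\in\mathcal F$ takes the value $\sqrt\kappa$. The argument for (12) then gives the term $\log(1/\gamma)/\kappa$.

In (i), every shattered tree satisfies (11) with $\beta=\delta\le\alpha/2$. Proposition B.6 gives the term $L/\kappa$, also when $L=\infty$.

In (ii), for small $\eta$, place at least $c\eta^{-q}$ disjoint smooth bumps of height $\eta$ and width of order $\eta^{1/s}$. Their signed sums lie in $\mathcal F$ and realize every pattern $\pm\eta$ at the centers. Condition (11) holds with $\beta=\eta+\kappa/\eta$. The choices $\eta=\sqrt\kappa$ and $\eta=4\kappa/\alpha$ both give $\beta\le\alpha/2$ for small $\kappa$. They yield lower bounds of order $\kappa^{-1-q/2}$ and $\kappa^{-q}$, respectively.

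*Upper bounds.* Suppose that, for each horizon $n$, there are predictable stakes $|\lambda_t|\le4/7$ such that, on every path and for every $f\in\mathcal F$,
$$\sum_{t\le n}\big(\lambda_tZ_t-\tfrac78\lambda_t^2\big)\ge\sum_{t\le n}\big(f(\phi_t)Z_t-\tfrac78f(\phi_t)^2\big)-r_n. \tag{13}$$
Suppose also that $r_n\le\kappa n/2$ for $n\ge n_1$. Put $l=\lceil1/\kappa\rceil$. Give initial capital $w_k$ to the strategy with horizon $kl$, and freeze it after that horizon. The total wealth is a test martingale. For $kl\ge n_1$, Lemma B.3 shows that its rejection time satisfies
$$Q(\tau>kl)\le\gamma^{-1}(k+1)^2e^{-k/2}.$$
Hence $\mathbb E_Q\tau=O(n_1+\log(1/\gamma)/\kappa)$. It remains to establish (13) in each case.

For (i), assume $L<\infty$. Alon et al. (2021) prove that some randomized online classifier has expected regret $O(\sqrt{Ln})$ in mistakes, relative to $\mathcal C$, on every labeled sequence of length $n$. Feed it independent auxiliary labels in $\{\pm1\}$ with means $Z_t$. Let $a_t\in[-1,1]$ be its prediction, averaged over those labels and its own randomness. Then $a_t$ is predictable, and for every $g\in\mathcal C$,
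$$\sum_{t\le n}a_tZ_t\ge\sum_{t\le n}g(\phi_t)Z_t-O(\sqrt{Ln}).$$
The stakes $\lambda_t=\sqrt\kappa\,a_t$ have $\lambda_t^2\le\kappa=f(\phi_t)^2$. So (13) holds with $r_n=O(\sqrt{\kappa Ln})$, and $n_1=O(L/\kappa)$.

For (ii), the identity $\lambda z-\frac78\lambda^2=\frac27z^2-\frac78(\lambda-\frac47z)^2$ turns (13) into a square-loss regret bound with targets $\frac47Z_t$. Clipping predictions to $[-4/7,4/7]$ does not increase this loss.

The supremum-norm entropy of $\mathcal F$ at scale $\eta$ is $O(\eta^{-q})$ (Kolmogorov and Tikhomirov, 1959), and it bounds the sequential entropy. For bounded targets and sequential entropy $O(\eta^{-q})$, Theorem 1 of Rakhlin and Sridharan (2014) gives square-loss regret
$$r_n=O(n^{q/(2+q)})\ \text{ if }q<2,\qquad r_n=O(n^{1-1/q})\ \text{ if }q>2.$$
To make the strategy measurable, round the features to a finite grid on which each $f$ changes by at most $1/n$. This costs $O(1)$ additional regret. We obtain $n_1=O(\kappa^{-1-q/2})$ and $n_1=O(\kappa^{-q})$, respectively. ∎
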